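\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{obs}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}
\newtheorem*{Def}{Definition}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\K}[2]{[\,#1,#2\,]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Id}{\mathrm{Id}}
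\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Indefinite least squares with at most five quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An indefinite least squares problem with $m$ quadratic constraints is studied in a Hilbert space, for arbitrary bounded operators. If $m\leq5$ then, for almost every initial data, the problem has a solution as soon as it has a bounded minimizing sequence. For $m=6$ this is false, even for a nearest point problem. For any number of quadratic functions, a capacity condition on the associated operator pencil is shown to give the corresponding closedness of the joint range. The condition is also necessary when the operators generate no nonzero compact operator.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A quadratically constrained quadratic programming (QCQP) problem in a Hilbert space $\HH$ consists in minimizing $q_0$ under equality or inequality constraints on $q_1,\dots,q_m$, where
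\begin{equation}\label{eq:q}
q_i(x)=\PI{A_ix}{x}-2\real\PI{x}{b_i}+\beta_i,
\end{equation}
the operators $A_i$ are bounded and selfadjoint, $b_i\in\HH$ and $\beta_i\in\RR$. In finite dimensions a bounded minimizing sequence yields a solution. In infinite dimensions it need not, because indefinite quadratic forms are in general not weakly semicontinuous. The usual existence theorems restore compactness by assumption, through Legendre forms and convex constraints, see e.g. \cite{Dong}. This work determines how often a solution exists when nothing of the kind is assumed. We use the following formulation.

\begin{prob}\label{pb}
Let $\HH$ be a Hilbert space, let $\KK,\EE_1,\dots,\EE_m$ be Krein spaces, and let $T:\HH\to\KK$ and $V_i:\HH\to\EE_i$ be bounded operators. For initial data $z=(w,z_1,\dots,z_m)\in\KK\times\EE_1\times\dots\times\EE_m$, minimize
\[
\K{Tx-w}{Tx-w}\quad\text{subject to}\quad\K{V_ix-z_i}{V_ix-z_i}=0,\quad i=1,\dots,m.
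\]
The set of minimizers is denoted by $\ZZ(z)$.
\end{prob}

The case $m=1$ was treated by Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM1,GMM2}. Under their standing hypotheses, the problem is solvable for \emph{every} initial data exactly when the objective is uniformly positive on the constraint cone and two extremal Rayleigh quotients are attained. In that case the solution is unique for an open and dense set of data. The attainment condition can fail \cite[Example 2]{GMM1}. Their proofs rest on the $S$-lemma, which extends to two constraints, but to three or more only under additional hypotheses \cite{GMM3}. The closely related question of when the joint range of quadratic functions is closed was settled in finite dimensions, for two functions with a definite combination, by Polyak \cite{Polyak}. Contino, Fongi and Muro \cite{CFM} showed that his conclusion fails in Hilbert spaces, recovered it under a compactness assumption, and asked for necessary and sufficient conditions.

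If $T$ is the identity of a Hilbert space, Problem \ref{pb} asks for a nearest point. By a theorem of Stechkin \cite{Stechkin}, nearest points to a nonempty closed set exist outside a set of the first category. Christensen asked whether they exist almost everywhere, in the sense of Haar null sets. Duda \cite{Duda} showed that they do not, using a construction of Matou\v{s}ek and Matou\v{s}kov\'a \cite{MM}.

We prove that, for quadratic constraints, the answer depends on their number.

\begin{quote}
\emph{If $m\leq5$ then, for all operators $T,V_1,\dots,V_m$ and almost every initial data, Problem \ref{pb} has a solution if and only if it has a bounded minimizing sequence. For $m=6$ there is a coercive instance, with $T$ and $(V_1,\dots,V_6)$ invertible, which has no solution with positive probability under every nondegenerate Gaussian distribution of the data.}
\end{quote}

The positive statement requires no duality, constraint qualification, closed range or spectral hypothesis. The threshold arises as follows. Compactness can be lost only at a multiplier on the boundary of a convex cone in $\RR^{m+1}$, a set of dimension $m-1$ after normalization. Moreover, the data must lie in the range of an operator pencil evaluated at that multiplier. A convex hypersurface typically departs quadratically from its supporting hyperplanes, so membership in this range is governed by the kernel $r^{-4}$. This kernel fails to be integrable exactly when $m-1\leq4$. The same count gives the critical dimension in the random field argument of Imry and Ma \cite{IM}, and five dimensional slices also underlie the construction in \cite{MM}.

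\medskip

Section \ref{prelim} fixes the notation, recalls Haar null sets, and proves a multiplier rule for weakly convergent sequences, which takes the place of the $S$-lemma.

Section \ref{polar} introduces polar pencils. Every pencil with at most six terms is polar (Proposition \ref{prop:six}). For a polar pencil, a single Gaussian perturbation avoids the ranges at all boundary multipliers at once (Proposition \ref{prop:gauss}).

Section \ref{five} contains the main result, Theorem \ref{thm:main}. It also gives uniqueness and stability of $Tx$, and it allows any number of additional constraints of finite rank. The problem with six constraints is constructed in Section \ref{six}, see Theorem \ref{thm:six}.

Section \ref{nec} deals with an arbitrary number of functions of the form \eqref{eq:q}. If the operators generate no nonzero compact operator and have a definite combination, the joint range is closed either for almost all linear terms or for none, according to whether the pencil is polar (Theorem \ref{thm:criterion}).

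In Section \ref{appl} this is applied to translation invariant problems on $\mathbb{Z}^d$, where any number of constraints is admissible precisely when $d\leq4$.

\section{Preliminaries}\label{prelim}

All Hilbert and Krein spaces are complex and separable. Derivatives and Gaussian vectors refer to the underlying real spaces. In each Krein space we fix a fundamental symmetry $J$, so that $\K{x}{y}=\PI{Jx}{y}$ for a Hilbert space inner product. The range and the nullspace of an operator $S$ are $R(S)$ and $N(S)$. Its essential spectrum is $\sigma_e(S)$, which is empty in finite dimensions, and its essential norm is $\|S\|_e$. The letter $C$ denotes constants.

We use the following consequences of the spectral theorem, for a selfadjoint operator $S$. If $S$ has finite negative index then $\sigma_e(S)\subseteq[0,\infty)$, and this inclusion means that the negative part of $S$ is compact. If $\sigma_e(S)\subseteq(0,\infty)$, then
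\begin{equation}\label{eq:legendre}
h_n\wto0\ \text{ and }\ \PI{Sh_n}{h_n}\to0\quad\text{imply}\quad\|h_n\|\to0.
\end{equation}
If $S\geq0$, then $\|S\|_e$ is the largest limit of $\PI{Se_j}{e_j}$ along weakly null sequences of unit vectors, and it is reached along an orthonormal sequence. Finally,
\begin{equation}\label{eq:range}
u\in R(S)\quad\text{if and only if}\quad\sup_{\eps>0}\PI{(S^2+\eps^2)^{-1}u}{u}<\infty.
\end{equation}

\subsection{Null sets}

A subset of a Hilbert space $\XX$ is \emph{Haar null} if it lies in a universally measurable set $N$ for which some Borel probability measure $\gamma$ satisfies $\gamma(N+u)=0$ for all $u\in\XX$. ``Almost every'' means outside a Haar null set. These sets form a $\sigma$-ideal, have empty interior, and are the Lebesgue null sets if $\dim\XX<\infty$; see \cite{Chr,HSY} and \cite[Chapter 6]{BL}.

Let $\Lambda:\XX\to\YY$ be a bounded linear surjection. If $\Lambda^{-1}(N)$ lies in a Haar null Borel set $N_1$, then $N$ is Haar null. Indeed, $N$ lies in the coanalytic set $\YY\setminus\Lambda(\XX\setminus N_1)$, and the image of the measure for $N_1$ vanishes on all translates of this set.

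A \emph{weakly $\sigma$-compact} set is a countable union of weakly compact sets; it is an $F_\sigma$ set in norm. This class is stable under finite intersections, sums and bounded linear maps. Let $P(\mu)$ be a norm continuous operator function on a $\sigma$-compact subset of $\RR^k$. Then the vectors $u$ such that $P(\mu)u=0$ for some $\mu$ form a weakly $\sigma$-compact set. These remarks account for all the assertions of weak $\sigma$-compactness below.

We call $Z\subseteq\XX$ \emph{rectifiable} if it is covered by countably many Lipschitz images of compact subsets of Euclidean spaces, of arbitrary dimensions. Sums, countable unions and bounded linear images of rectifiable sets are rectifiable.

\begin{Def}
A weakly $\sigma$-compact set $N\subseteq\XX$ is \emph{thin} if for every $\eta>0$ there is a centered Gaussian vector $\xi$ in $\XX$, with $\mathbb{E}\|\xi\|^2\leq\eta$, such that for each rectifiable set $Z$
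\[
(\xi+Z)\cap N=\varnothing\quad\text{almost surely.}
\]
\end{Def}

If $N$ is thin and $Z$ is rectifiable, then $N-Z$ is Haar null. A countable union of thin sets $N_j$ is thin. To see this, add independent vectors $\xi_j$ chosen for $N_j$ and $2^{-j}\eta$, and condition on all summands but one. Here $Z$ may be taken $\sigma$-compact, so that $N_j-Z$ is a Borel set.

\subsection{A multiplier rule for weakly convergent sequences}

The following result is due to Agrachev, see \cite[Lemmas 20.7 and 20.8]{AS}.

\begin{prop}\label{prop:AS}
Let $M$ be a real vector space and $a:M\to\RR^d$ a homogeneous quadratic map. Assume that, for every $\mu\neq0$, the form $\mu\cdot a$ is negative definite on some subspace of dimension $d$. Then $a$ has a zero at which its derivative is surjective.
\end{prop}

Let $q:\HH\to\RR^k$ have components of the form \eqref{eq:q}. For $\mu\in\RR^k$ write $A(\mu)=\sum\mu_iA_i$ and $b(\mu)=\sum\mu_ib_i$. The next lemma combines the second order open mapping argument of \cite[Chapter 20]{AS} with the use of weakly null vectors as independent variations, as in \cite{MT}.

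\begin{lema}\label{lem:mult}
Assume that $x_n\wto x$, that $q(x_n)\to c$, and that $c$ is not an interior point of $q(\HH)$. Then there is a unit vector $\mu\in\RR^k$ such that $A(\mu)$ has finite negative index,
\begin{equation}\label{eq:mult}
A(\mu)x=b(\mu)\qquad\text{and}\qquad\PI{A(\mu)(x_n-x)}{x_n-x}\to0.
\end{equation}
\end{lema}

\begin{proof}
Put $h_n=x_n-x$ and $a(h)=(\PI{A_ih}{h})_i$. Then $a(h_n)\to v:=c-q(x)$. Let $E=Dq(x)\HH+\RR v\subseteq\RR^k$. Condition \eqref{eq:mult} says that $\mu\in E^\perp$.

Suppose that $A(\mu)$ has infinite negative index for every nonzero $\mu\in E^\perp$. The same then holds on the real subspace $M=N(Dq(x))$, which has finite codimension. Apply Proposition \ref{prop:AS} to the $E^\perp$-component of $a|_M$; this step is not needed if $E^\perp=\{0\}$. It follows that
\[
\Phi(y,h,t)=a(y)+Dq(x)h+tv,\qquad(y,h,t)\in M\times\HH\times\RR,
\]
has a zero at which its derivative is onto $\RR^k$. Hence $\Phi$ maps some compact set $\Delta$ homeomorphically onto a closed ball with center $0$ and radius $2r>0$. By Brouwer's theorem, every continuous map on $\Delta$ within distance $r$ of $\Phi$ covers the ball of radius $r$.

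For small $s>0$ consider the maps
\[
(y,h,t)\mapsto s^{-2}\Big(q\big(x+sy+s^2h+(1+s^2t)^{1/2}h_n\big)-c\Big).
\]
As $n\to\infty$ they converge uniformly on $\Delta$ to $a(y+sh)+Dq(x)h+tv$. Taking first $s$ small and then $n$ large, we find that $q(\HH)$ contains the ball with center $c$ and radius $s^2r$. This contradicts the assumption on $c$.
\end{proof}

\section{Polar pencils}\label{polar}

Let $S_1,\dots,S_k$ be bounded selfadjoint operators on a Hilbert space $\YY$, and consider the pencil $S(\mu)=\sum\mu_iS_i$. Define
\[
\Gamma(S)=\{\mu\in\RR^k:\ |\mu|=1,\ \min\sigma_e(S(\mu))=0\},\qquad G_\eps(\mu)=\big(S(\mu)^2+\eps^2\big)^{-1}.
\]
The set $\Gamma(S)$ is compact, and possibly empty.

\begin{Def}
The pencil $S$ is \emph{polar} if there is no Borel probability measure $\nu$ on $\Gamma(S)$ such that
\begin{equation}\label{eq:cap}
\sup_{\eps>0}\Big\|\int G_\eps(\mu)\,d\nu(\mu)\Big\|_e<\infty.
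\end{equation}
\end{Def}

Thus $\Gamma(S)$ is required to have zero capacity for the operator valued kernel $S(\mu)^{-2}$. The property is not affected by compact perturbations of the $S_i$.

The joint essential numerical range $W_e(S)\subseteq\RR^k$ consists of the limits of $(\PI{S_ie_j}{e_j})_i$ along weakly null sequences of unit vectors. It is compact, see e.g. \cite{LP}. By Weyl's criterion,
\begin{equation}\label{eq:support}
\min_{v\in W_e(S)}\mu\cdot v=0\qquad\text{for every }\mu\in\Gamma(S).
\end{equation}

\begin{lema}\label{lem:potential}
If $\nu$ satisfies \eqref{eq:cap}, then $\int(\mu\cdot v)^{-2}\,d\nu(\mu)<\infty$ for every $v\in W_e(S)$. In particular, $0\notin W_e(S)$.
\end{lema}

\begin{proof}
Let $(e_j)$ be a sequence defining $v$. For $\mu\in\Gamma(S)$ the negative part of $S(\mu)$ is compact, so $\PI{|S(\mu)|e_j}{e_j}\to\mu\cdot v$. By Jensen's inequality,
\[
\PI{G_\eps(\mu)e_j}{e_j}\geq\PI{(|S(\mu)|+\eps)^{-2}e_j}{e_j}\geq\big(\PI{|S(\mu)|e_j}{e_j}+\eps\big)^{-2}.
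\]
Integrating and letting $j\to\infty$ gives $\int(\mu\cdot v+\eps)^{-2}d\nu\leq\|\int G_\eps\,d\nu\|_e$. Now let $\eps\to0$.
\end{proof}

\begin{prop}\label{prop:six}
If $S_1,\dots,S_k$ span a real space of dimension at most six modulo the compact operators, then $S$ is polar.
\end{prop}

\begin{proof}
If $S(\mu)$ is compact then $\mu\perp W_e(S)$. Hence the linear span $E$ of $W_e(S)$ has dimension at most six. Suppose that $\nu$ satisfies \eqref{eq:cap}. By Lemma \ref{lem:potential},
\begin{equation}\label{eq:small}
\nu\{\mu:\ \mu\cdot v\leq\delta\}=o(\delta^2)\quad\text{as }\delta\to0,\qquad\text{for each }v\in W_e(S).
\end{equation}
In particular, the orthogonal projection of $\mu$ onto $E$ is nonzero for $\nu$-almost every $\mu$. We consider only such $\mu$, and denote the normalized projection by $\alpha(\mu)$. By \eqref{eq:support} and compactness, there is a Borel map $\mu\mapsto v(\mu)\in W_e(S)$ with $\mu\cdot v(\mu)=0$. Put $\beta(\mu)=v(\mu)/|v(\mu)|$. Then
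\[
\alpha(\mu)\cdot\beta(\mu)=0,\qquad\alpha(\mu)\cdot\beta(\mu')\geq\mu\cdot\beta(\mu')\geq0.
\]

As in Minty's parametrization of monotone sets \cite{Minty}, define
\[
p(\mu,s,t)=s\,\alpha(\mu)-t\,\beta(\mu)\in E,\qquad s,t\in[1,2].
\]
For two such points $p$ and $p'$, with the obvious abbreviations,
\begin{align*}
|p-p'|^2&=|s\alpha-s'\alpha'|^2+|t\beta-t'\beta'|^2+2st'\,\alpha\cdot\beta'+2s't\,\alpha'\cdot\beta\\
&\geq(s-s')^2+(t-t')^2+\mu\cdot\beta(\mu').
\end{align*}
Let $\pi$ be the image of $d\nu\,ds\,dt$ under $p$. By this inequality and \eqref{eq:small}, the ball with center $p'$ and radius $r$ has $\pi$-measure at most
\[
4r^2\,\nu\{\mu:\ \mu\cdot\beta(\mu')\leq r^2\}=o(r^6).
\]
Since $\dim E\leq6$, the probability measure $\pi$ has derivative zero with respect to Lebesgue measure on $E$ at $\pi$-almost every point. This contradicts the differentiation theorem for Radon measures.
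\end{proof}

The next result is modeled on Evans' theorem \cite{Evans}, by which a compact set of zero capacity admits a potential that is infinite on all of it. Here the potential is random.

\begin{prop}\label{prop:gauss}
Let $S$ be polar, let $\Theta\subseteq\Gamma(S)$ be compact, and let $B(\mu)=\sum\mu_iB_i$ with $B_i:\XX\to\YY$ bounded. Assume that there are finitely many bounded operators $L_j:\YY\to\XX$ and bounded real functions $c_j$ on $\Theta$ such that
\begin{equation}\label{eq:rightinv}
\sum_jc_j(\mu)B(\mu)L_j=\Id,\qquad\mu\in\Theta.
\end{equation}
Then $\{u\in\XX:\ B(\mu)u\in R(S(\mu))\text{ for some }\mu\in\Theta\}$ is thin.
\end{prop}

\begin{proof}
The set is weakly $\sigma$-compact, and we may assume $\Theta\neq\varnothing$. By \eqref{eq:rightinv} and the Cauchy--Schwarz inequality,
\[
G_\eps(\mu)\leq C\sum_jL_j^*\,B(\mu)^*G_\eps(\mu)B(\mu)\,L_j.
\]
Hence, for each probability measure $\nu$ on $\Theta$, the number $\|\int B^*G_\eps B\,d\nu\|_e$ increases to infinity as $\eps$ decreases to $0$. It is a weak$^*$ continuous function of $\nu$. By compactness there are $\eps_n\in(0,2^{-n}]$ such that $K_n(\mu):=B(\mu)^*G_{\eps_n}(\mu)B(\mu)$ satisfies
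\begin{equation}\label{eq:dini}
\Big\|\int K_n\,d\nu\Big\|_e>16^n\qquad\text{for every probability measure $\nu$ on $\Theta$.}
\end{equation}

From now on $\XX$ is regarded as a real space. For $r\in\NN$, let $\mc{D}_r$ be the convex set of finite rank operators $D\geq0$ on $\XX$ with $\tr D=1$ and $\|D\|\leq1/r$. Normalized projections of rank $r$ show that $\sup_{D\in\mc{D}_r}\tr(DK)\geq\|K\|_e$ for every $K\geq0$. We claim that some $D\in\mc{D}_r$ satisfies
\[
\tr(DK_n(\mu))>16^n\qquad\text{for all }\mu\in\Theta.
\]
Otherwise, separate the functions $\tr(DK_n(\cdot))$ from the open convex set $\{f>16^n\}$ in $C(\Theta)$. This gives a probability measure $\nu$ with $\tr(D\int K_n\,d\nu)\leq16^n$ for all $D\in\mc{D}_r$, contrary to \eqref{eq:dini}.

Let $\zeta$ be a centered Gaussian vector with covariance $D$. For $\mu\in\Theta$ and $u\in\XX$, the random variable $\varphi=\|K_n(\mu)^{1/2}(u+2^{-n}\zeta)\|$ satisfies $\mathbb{E}\varphi^2>4^n$. By the Gaussian Poincar\'e inequality, its variance is at most $\|K_n(\mu)\|/r$. Taking $r$ large and using Chebyshev's inequality, we obtain a centered Gaussian vector $\zeta_n$ with $\mathbb{E}\|\zeta_n\|^2=1$ and
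\begin{equation}\label{eq:smallball}
\mathbb{P}\big(\|K_n(\mu)^{1/2}(u+2^{-n}\zeta_n)\|\leq2^{n-1}\big)\leq\eps_n^{\,n}\qquad\text{for all }\mu\in\Theta,\ u\in\XX.
\end{equation}
Take the $\zeta_n$ independent, and put $\xi=\sum_{n\geq n_0}2^{-n}\zeta_n$. Then $\mathbb{E}\|\xi\|^2$ is as small as desired if $n_0$ is large.

Let $Z$ be a Lipschitz image of a compact subset of $\RR^d$. Then $\Theta\times Z$ has an $\eps_n^5$-net with at most $C\eps_n^{-5(k+d)}$ points, and $\sum_n\eps_n^{\,n-5(k+d)}<\infty$. Apply \eqref{eq:smallball} conditionally on the other summands of $\xi$. By the Borel--Cantelli lemma, almost surely
\[
\PI{K_n(\mu)(u+\xi)}{u+\xi}>4^{n-1}
\]
for all large $n$ and all points $(\mu,u)$ of the $n$th net. We have
\[
\|K_n(\mu)\|\leq C\eps_n^{-2},\qquad\|K_n(\mu)-K_n(\mu')\|\leq C\eps_n^{-4}|\mu-\mu'|.
\]
Thus passing from any point of $\Theta\times Z$ to a nearest point of the net changes $\PI{K_n(\mu)(u+\xi)}{u+\xi}$ by $O(\eps_n)$. Almost surely, this quantity therefore tends to infinity at every point of $\Theta\times Z$. By \eqref{eq:range}, $B(\mu)(u+\xi)\notin R(S(\mu))$ at all these points. A rectifiable set is covered by countably many such $Z$, which completes the proof.
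\end{proof}

\begin{cor}\label{cor:range}
If $U$ is a bounded operator with values in $\YY$ and $R(U)$ is not closed, then $R(U)$ is thin in $\YY$.
\end{cor}

\begin{proof}
The operator $S_1=(UU^*)^{1/2}$ has the same range as $U$, and $\min\sigma_e(S_1)=0$. Apply Propositions \ref{prop:six} and \ref{prop:gauss} with $k=1$, $\Theta=\{1\}$ and $B_1=\Id$.
\end{proof}

\section{Existence of solutions for almost every initial data}\label{five}

Throughout this section we assume the following, which is automatic if $m\leq5$.

\begin{hyp}\label{hyp}
At most five of the operators $V_1,\dots,V_m$ have infinite rank.
\end{hyp}

The objective is treated like the constraints. Put $V_0=T$, $\EE_0=\KK$, $z_0=w$, and
\[
q=(q_0,\dots,q_m),\qquad q_i(x)=\K{V_ix-z_i}{V_ix-z_i}.
\]
For $I\subseteq\{0,\dots,m\}$ write $\EE_I=\bigoplus_{i\in I}\EE_i$, $V_I=(V_i)_{i\in I}$, $z_I=(z_i)_{i\in I}$ and $N_I=N(V_I)$, with $N_\varnothing=\HH$.

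A multiplier supported on $I$ gives no information in the directions of $N_I$. For this reason compactness is obtained in stages. At each stage a set $F$ of indices has already been dealt with, and a new set $I$ is added.

Fix disjoint sets $F$ and $I\neq\varnothing$. Let $U$ be the restriction of $V_I$ to $M=N_F\ominus N_{F\cup I}$; it is injective. Let $\Pi$ be the orthogonal projection of $\EE_I$ onto $\YY=\overline{R(U)}$. With $J_i$ the fundamental symmetry of $\EE_i$, define
\[
B(\mu)=\Pi\bigoplus_{i\in I}\mu_iJ_i:\ \EE_I\to\YY,\qquad S(\mu)=B(\mu)|_\YY,\qquad\mu\in\RR^I.
\]
If $V_i$ has finite rank, so does the $i$th coefficient of $S$. Hence $S$ is polar, by Proposition \ref{prop:six}.

Among the unit vectors $\mu\in\RR^I$ with no zero coordinate, let $\Gamma_0$ consist of those in $\Gamma(S)$, and $\Gamma_+$ of those with $\sigma_e(S(\mu))\subseteq(0,\infty)$. Both sets are $\sigma$-compact. For $Z\subseteq\EE_I$ put
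\[
\Sigma(Z)=\{v\in\YY:\ S(\mu)v=B(\mu)u\ \text{ for some }\mu\in\Gamma_+,\ u\in Z\}.
\]
Finally, let $\mc{B}$ be the set of those $u\in\EE_I$ which satisfy one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $B(\mu)u\in R(S(\mu))$ for some $\mu\in\Gamma_0$;
\item $R(U)$ is not closed and it meets $\Sigma(\{u\})$.
\end{enumerate}
When necessary, the subscripts $F,I$ are attached to these objects.

\begin{lema}\label{lem:stage}
If $Z$ is rectifiable, then so is $\Sigma(Z)$. The set $\mc{B}$ is thin.
\end{lema}

\begin{proof}
Given $\mu'\in\Gamma_+$, let $P$ be the orthogonal projection onto the finite dimensional space $N(S(\mu'))$. Then $S(\mu)+P$ is invertible for $\mu$ in a compact neighborhood of $\mu'$. There, $S(\mu)v=B(\mu)u$ implies
\[
v=(S(\mu)+P)^{-1}\big(B(\mu)u+Pv\big).
\]
The right side is a Lipschitz function of $(\mu,u,Pv)$ on bounded sets. Countably many such neighborhoods cover $\Gamma_+$, which proves the first assertion.

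For $v=(v_i)_{i\in I}\in\YY$, let $L_iv\in\EE_I$ have $i$th coordinate $J_iv_i$ and all others zero. Then $\sum_i\mu_i^{-1}B(\mu)L_i=\Id$. Proposition \ref{prop:gauss} applies to each compact subset of $\Gamma_0$, so the set defined by (a) is thin.

If $R(U)$ is not closed, choose a Gaussian vector $\xi$ in $\YY$ according to Corollary \ref{cor:range}. Since $B(\mu)\xi=S(\mu)\xi$, we have $\Sigma(\xi+Z)=\xi+\Sigma(Z)$. For rectifiable $Z$, this set almost surely misses $R(U)$. So the set defined by (b), which is weakly $\sigma$-compact, is thin as well.
\end{proof}

\begin{prop}\label{prop:stages}
There is a Haar null $F_\sigma$ set $\mc{N}$ of initial data with the following property. If $z\notin\mc{N}$, $x_n\wto x$ and $q(x_n)\to c$, then there is $F\subseteq\{0,\dots,m\}$ such that:
\begin{enumerate}[label=\roman*)]
\item for $i\in F$, $V_ix_n\to V_ix$ in norm, and hence $q_i=c_i$ on $x+N_F$;
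\item unless $F=\{0,\dots,m\}$, the point $(c_i)_{i\notin F}$ is interior to the image of $x+N_F$ under $(q_i)_{i\notin F}$.
\end{enumerate}
\end{prop}

\begin{proof}
Define sets $X_F(z)\subseteq N_F^\perp$ by recursion on the size of $F$. Put $X_\varnothing(z)=\{0\}$. For $F'\neq\varnothing$, let $X_{F'}(z)$ consist of the vectors $x'+y$ such that
\[
x'\in X_F(z),\qquad y\in M_{F,I},\qquad U_{F,I}\,y\in\Sigma_{F,I}(\{z_I-V_Ix'\}),
\]
for some partition $F'=F\cup I$ with $I\neq\varnothing$ and $R(U_{F,I})$ closed. For such partitions $U_{F,I}$ is bounded below. By induction and Lemma \ref{lem:stage}, $X_F(z)$ is rectifiable and depends only on $z_F$. Also by induction, $\{(z,x'):x'\in X_F(z)\}$ is weakly $\sigma$-compact.

Let $\mc{N}$ be the union of the finitely many weakly $\sigma$-compact sets
\[
\mc{N}_{F,I}=\big\{z:\ \big(z_I-V_IX_F(z)\big)\cap\mc{B}_{F,I}\neq\varnothing\big\}.
\]
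Let $\xi$ be a Gaussian vector in $\EE_I$ chosen for the thin set $\mc{B}_{F,I}$. Adding $\xi$ to $z_I$ does not change $X_F(z)$. Hence, for every $z$, almost surely $z+\xi\notin\mc{N}_{F,I}$. Thus $\mc{N}$ is Haar null.

Now let $z\notin\mc{N}$, $x_n\wto x$ and $q(x_n)\to c$. Denote by $P_F$ the orthogonal projection onto $N_F^\perp$. Choose $F$ maximal among the sets satisfying
\begin{equation}\label{eq:settled}
\|P_F(x_n-x)\|\to0\qquad\text{and}\qquad P_Fx\in X_F(z).
\end{equation}
The empty set is one of them. Item \emph{i)} is clear. Put $x'=P_Fx$ and $y_n=x_n-P_Fx_n\in N_F$. Then $q(x'+y_n)\to c$ and $h_n:=x'+y_n-x\wto0$.

Suppose that \emph{ii)} fails. Apply Lemma \ref{lem:mult} to the map $y\mapsto(q_i(x'+y))_{i\notin F}$ on $N_F$. Let $I$ be the support of the resulting multiplier $\mu$, and use the notation attached to $F,I$. The quadratic form given by the lemma is
\[
h\mapsto\sum_{i\in I}\mu_i\K{V_ih}{V_ih}=\PI{S(\mu)V_Ih}{V_Ih},\qquad h\in N_F.
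\]
It has finite negative index, and $V_I(N_F)$ is dense in $\YY$. Therefore $\mu\in\Gamma_0\cup\Gamma_+$. If $y$ is the projection of $x$ onto $M$ and $u=z_I-V_Ix'$, then \eqref{eq:mult} reads
\[
S(\mu)Uy=B(\mu)u,\qquad\PI{S(\mu)V_Ih_n}{V_Ih_n}\to0.
\]
Since $z\notin\mc{N}$, we have $u\notin\mc{B}$. By (a) it follows that $\mu\in\Gamma_+$, and then by (b) that $R(U)$ is closed. Thus $P_{F\cup I}x=x'+y\in X_{F\cup I}(z)$. Moreover, $V_Ih_n\to0$ by \eqref{eq:legendre}, so the projections of $h_n$ onto $M$ tend to zero. Hence $F\cup I$ satisfies \eqref{eq:settled}, contrary to the maximality of $F$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Under Hypothesis \ref{hyp}, the following hold for almost every initial data $z$.
\begin{enumerate}[label=\roman*)]
\item Every limit of $q$ along a bounded sequence is a value of $q$.
\item $\ZZ(z)\neq\varnothing$ if and only if Problem \ref{pb} has a bounded minimizing sequence.
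\item If $\widetilde{x}\in\ZZ(z)$, then $Tx_n\to T\widetilde{x}$ in norm for every bounded minimizing sequence $(x_n)$. In particular, $T$ is constant on $\ZZ(z)$.
\end{enumerate}
The exceptional data lie in a Haar null Borel set.
\end{thm}

\begin{proof}
Let $z\notin\mc{N}$. After passing to a weakly convergent subsequence, Proposition \ref{prop:stages} gives $c\in q(x+N_F)$. This proves \emph{i)} and \emph{ii)}.

If the sequence is minimizing, then $0\in F$. Otherwise item \emph{ii)} of the proposition would give a feasible point with $q_0<c_0$. Hence every bounded minimizing sequence has a subsequence along which $Tx_n$ converges to a point of $T(\ZZ(z))$. It remains to show that this set has at most one point, for almost every $z$.

For $r\in\NN$ define
\[
\phi_r(z)=\lim_{\delta\downarrow0}\ \sup\big\{2\real\K{Tx}{w}-\K{Tx}{Tx}:\ \|x\|\leq r,\ |q_i(x)|<\delta\text{ for }i\geq1\big\}.
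\]
Each supremum is lower semicontinuous in $z$, so $\phi_r$ is a Borel function. For fixed $z_1,\dots,z_m$, it is either identically $-\infty$ or a finite convex function of $w$. Let $(e_j)$ be a dense sequence in $\KK$, regarded as a subspace of the data space. Consider the Borel set $\mc{N}^{r,j}$ of those $z$ for which $t\mapsto\phi_r(z+te_j)$ is finite and not differentiable at $0$. It meets every real line parallel to $e_j$ in a countable set, so it is Haar null.

Let $z$ lie outside $\mc{N}$ and all the $\mc{N}^{r,j}$, and let $\widetilde{x}\in\ZZ(z)$ with $\|\widetilde{x}\|\leq r$. Then
\[
\phi_r(z+te_j)\geq2\real\K{T\widetilde{x}}{w+te_j}-\K{T\widetilde{x}}{T\widetilde{x}},\qquad t\in\RR.
\]
Equality holds at $t=0$, because $(\K{w}{w}-\phi_r(z),0,\dots,0)$ is a value of $q$ by \emph{i)}. So $2\real\K{T\widetilde{x}}{e_j}$ is the derivative of the left side at $0$, for every $j$. Thus all solutions of norm at most $r$ have the same image under $T$, and $r$ is arbitrary.
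\end{proof}

\begin{obs}
By item \emph{i)}, one exceptional set serves for the existence of solutions under all constraints of the form $q_i=c_i$ or $q_i\leq c_i$, with arbitrary right sides. If $q_0+\sum_{i\geq1}\rho_iq_i$ has a uniformly positive quadratic part for some $\rho\in\RR^m$, then every minimizing sequence of Problem \ref{pb} is bounded. In that case almost every feasible instance is solvable.
\end{obs}

In the setting that corresponds to \cite{GMM1}, only $w$ has to vary and no attainment condition is needed. Let $V=(V_1,\dots,V_m)$ and
\[
\mc{C}_V=\{y\in\HH:\ \K{V_iy}{V_iy}=0,\ i=1,\dots,m\}.
\]

\begin{cor}\label{cor:cone}
Assume Hypothesis \ref{hyp}. Assume also that $V$ is surjective and that, for some $\alpha>0$, $\K{Ty}{Ty}\geq\alpha\|y\|^2$ on $\mc{C}_V$. Then, for every $z_1,\dots,z_m$, Problem \ref{pb} has a solution for almost every $w\in\KK$. If $T$ is bounded below then, for almost every $w$, the solution is unique and every minimizing sequence converges to it.
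\end{cor}

\begin{proof}
Let $x_0=V^\dag(z_1,\dots,z_m)$, where $V^\dag$ is the Moore--Penrose inverse. The feasible set is $x_0+\mc{C}_V$, and the objective is coercive on it. Up to this translation, the problem depends only on $\Lambda z=w-Tx_0$. Since $\Lambda$ is a bounded linear surjection onto $\KK$, Theorem \ref{thm:main} shows that the exceptional values of $\Lambda z$ form a Haar null set.
\end{proof}

\section{A problem with six constraints}\label{six}

Let $\Omega=\{s\in\RR^6:\ |s|=1,\ s_i>1/3\text{ for all }i\}$, a nonempty open subset of the five dimensional sphere, with its surface measure. Put
\[
\HH=L^2(\Omega)^6\oplus\CC^6,\qquad\EE_i=L^2(\Omega)\oplus\CC,\qquad V_i(x,\tau)=(x_i,\tau_i),
\]
where $\EE_i$ carries the form $\|x_i\|^2-|\tau_i|^2$. Then $V$ is invertible, and $\mc{C}_V$ is given by the six equations $\|x_i\|=|\tau_i|$. Define $Q:L^2(\Omega)^6\to L^2(\Omega)$ and a selfadjoint operator $A$ on $\HH$ by
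\[
(Qx)(s)=\sum_{i=1}^6\sqrt{s_i}\,x_i(s),\qquad\PI{A(x,\tau)}{(x,\tau)}=3\|x\|^2-\|Qx\|^2+|\tau|^2.
\]
Since $\|Q\|^2\leq\sqrt6$, the operator $A$ is positive and invertible. Let $\KK$ be $\HH$ with the inner product $\PI{A\,\cdot}{\cdot}$, and let $T$ be the identity. All the assumptions of Corollary \ref{cor:cone} hold except Hypothesis \ref{hyp}.

Put $(u,a)=A\big(w-V^{-1}(z_1,\dots,z_6)\big)$. After a translation, Problem \ref{pb} becomes
\begin{equation}\label{eq:ex}
\text{minimize}\quad f_u(x)+4|\tau|^2-2\real\PI{\tau}{a}\quad\text{over }(x,\tau)\in\mc{C}_V,
\end{equation}
where $f_u(x)=-\|Qx\|^2-2\real\PI{x}{u}$.

For $\theta\in\Omega$ put $\lambda_i=1/\theta_i\in(1,3)$. Let $P_\theta$ be the operator on $L^2(\Omega)^6$ of multiplication by the matrix $\mathrm{diag}(\lambda_i)-(\sqrt{s_is_j})_{i,j}$. For $v\in\CC^6$ we have $|\sum\sqrt{s_i}\,v_i|^2\leq(\theta\cdot s)\sum\lambda_i|v_i|^2$. So this matrix is bounded below by $1-\theta\cdot s=\frac12|\theta-s|^2$. At $s=\theta$ it annihilates the vector $(\theta_i^{3/2})_i$.

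Thus $P_\theta$ is nonnegative and injective. Set $\|P_\theta^{-1}u\|=\infty$ if $u\notin R(P_\theta)$. Since $r^{-4}$ is locally integrable in dimension five,
\begin{equation}\label{eq:average}
\int_\Omega\|P_\theta^{-1}u\|^2\,d\theta\leq4\int_\Omega\int_\Omega\frac{|u(s)|^2}{|\theta-s|^4}\,ds\,d\theta\leq C\|u\|^2\qquad\text{for every }u\in L^2(\Omega)^6.
\end{equation}
For $u\in R(P_\theta)$ and $t>0$ define $\rho(u,\theta,t)\in\RR^6$ by
\[
\rho_i(u,\theta,t)=\|(P_\theta^{-1}u)_i\|^2+t\theta_i^3.
\]
Let $\mc{U}$ be the set of those $(u,a)\in\HH$ such that, for some $\theta\in\Omega$ and $t>0$,
\begin{equation}\label{eq:bad}
u\in R(P_\theta)\qquad\text{and}\qquad|a_i|^2=(4-\lambda_i)^2\rho_i(u,\theta,t),\quad i=1,\dots,6.
\end{equation}
This set is a projection of a Borel set, so it is universally measurable.

\begin{lema}\label{lem:nosol}
If $(u,a)\in\mc{U}$, then \eqref{eq:ex} has no solution. Moreover, if $u\in R(P_\theta)\cap R(P_{\theta'})$ and $t,t'>0$, then
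\begin{equation}\label{eq:monotone}
(\lambda-\lambda')\cdot\big(\rho(u,\theta,t)-\rho(u,\theta',t')\big)\leq0.
\end{equation}
\end{lema}

\begin{proof}
Let $x^*=P_\theta^{-1}u$ and $\rho=\rho(u,\theta,t)$. For every $x$,
\begin{equation}\label{eq:square}
f_u(x)+\sum_i\lambda_i\|x_i\|^2=\PI{P_\theta(x-x^*)}{x-x^*}-\PI{u}{x^*}.
\end{equation}
Let $g_n$ be the normalized indicator functions of caps shrinking to $\theta$, and put $h_n=(\theta_i^{3/2}g_n)_i$. Then $h_n\wto0$ and $P_\theta h_n\to0$. The squared norms of the components of $x^*+\sqrt{t}\,h_n$ tend to $\rho_i>0$. Multiplying these components by factors tending to $1$, we see that
\begin{equation}\label{eq:inf}
\inf\big\{\PI{P_\theta(x-x^*)}{x-x^*}:\ \|x_i\|^2=\rho_i\text{ for all }i\big\}=0.
\end{equation}

Assume \eqref{eq:bad}, and put $\tau_i^*=a_i/(4-\lambda_i)$, so that $|\tau_i^*|^2=\rho_i$. On $\mc{C}_V$ the objective in \eqref{eq:ex} differs by a constant from
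\[
\PI{P_\theta(x-x^*)}{x-x^*}+\sum_i(4-\lambda_i)|\tau_i-\tau_i^*|^2.
\]
By \eqref{eq:inf}, this function has infimum zero on $\mc{C}_V$. It vanishes only at $(x^*,\tau^*)$, which is not in $\mc{C}_V$ because $t>0$. This proves the first assertion.

Let $\psi(\varrho)=\inf\{f_u(x):\|x_i\|^2=\varrho_i\text{ for all }i\}$. By \eqref{eq:square} and \eqref{eq:inf}, $\rho$ minimizes $\psi(\varrho)+\lambda\cdot\varrho$. Likewise, $\rho(u,\theta',t')$ minimizes $\psi(\varrho)+\lambda'\cdot\varrho$. Comparing each minimizer with the other and adding gives \eqref{eq:monotone}.
\end{proof}

The dependence of $\rho$ on $\theta$ is in general only measurable. The monotonicity \eqref{eq:monotone} compensates for this.

\begin{lema}\label{lem:slices}
There is $\eta>0$ such that, for every $u_0\in L^2(\Omega)^6$ and every real linear map $K:\CC^6\to L^2(\Omega)^6$ with $\|K\|\leq\eta$, the set $\{a\in\CC^6:(u_0+Ka,a)\in\mc{U}\}$ has positive Lebesgue measure.
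\end{lema}

\begin{proof}
Apply \eqref{eq:average} to $u_0$ and to the images under $K$ of a real orthonormal basis. If $\eta$ is a sufficiently small absolute constant, there are a set $\Theta\subseteq\Omega$ of positive measure and a constant $C_0$ such that
\[
\|P_\theta^{-1}K\|\leq\tfrac16,\qquad\|P_\theta^{-1}u_0\|\leq C_0,\qquad\text{for }\theta\in\Theta.
\]
For $\theta\in\Theta$, $t\in[1,2]$ and unimodular numbers $\omega_1,\dots,\omega_6$, consider the equations
\[
a_i=\omega_i(4-\lambda_i)\,\rho_i(u_0+Ka,\theta,t)^{1/2},\qquad i=1,\dots,6.
\]
The right side is a map of $\CC^6$ with Lipschitz constant at most $1/2$, so there is a unique solution $a(\theta,\omega,t)$. These solutions form a bounded set $E$. For $a\in E$ we have $|a_i|^2\geq1/27$ and $(u_0+Ka,a)\in\mc{U}$.

Let $a=a(\theta,\omega,t)$ and $a'=a(\theta',\omega',t')$, and put $u=u_0+Ka$ and $u'=u_0+Ka'$. By the choice of $\Theta$, $|\rho(u,\theta',t')-\rho(u',\theta',t')|\leq C|a-a'|$. Hence \eqref{eq:monotone} gives
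\[
\sum_i(\lambda_i-\lambda_i')\Big(\frac{|a_i|^2}{(4-\lambda_i)^2}-\frac{|a_i'|^2}{(4-\lambda_i')^2}\Big)\leq C|\lambda-\lambda'|\,|a-a'|.
\]
After enlarging $C$, we may replace $|a_i'|^2$ by $|a_i|^2$ on the left. The derivative of $(4-\lambda)^{-2}$ is at least $2/27$ on $(1,3)$. Therefore
\[
|\theta-\theta'|\leq|\lambda-\lambda'|\leq C|a-a'|.
\]
So $a\mapsto\theta$ is a well defined Lipschitz map of $E$ onto $\Theta$.

On each fiber $E_\theta$, the defining equations show that $(\omega,t)$ is a Lipschitz function of $a$. Its image is a product of six circles and an interval. Thus $\mathsf{H}^7(E_\theta)>0$, where $\mathsf{H}^d$ denotes Hausdorff measure. Eilenberg's inequality \cite[2.10.25]{Federer} for the Lipschitz map $a\mapsto\theta$ states that
\[
\int_\Theta^*\mathsf{H}^7(E_\theta)\,d\mathsf{H}^5(\theta)\leq C\,\mathsf{H}^{12}(E).
\]
Hence $E$ has positive outer Lebesgue measure.
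\end{proof}

\begin{thm}\label{thm:six}
For the operators above, the set of initial data $z$ with $\ZZ(z)=\varnothing$ is not Haar null. It contains a universally measurable set which has positive measure for every nondegenerate Gaussian measure. The same holds for the set of $w$ with $\ZZ(z)=\varnothing$, when $z_1,\dots,z_6$ are fixed arbitrarily.
\end{thm}

\begin{proof}
In both cases $(u,a)$ is a continuous affine surjective function of the varying data. By Lemma \ref{lem:nosol}, it suffices to prove the assertions for $\mc{U}\subseteq\HH$.

Let $\gamma$ be a Borel probability measure on $\HH$, and let $\|K\|\leq\eta$. By Lemma \ref{lem:slices} and Fubini's theorem,
\[
\int_{\CC^6}\gamma\big(\mc{U}-(Ka,a)\big)\,da>0.
\]
Thus $\mc{U}$ is not Haar null. If $\gamma$ is a nondegenerate Gaussian measure, its Cameron--Martin space is dense. Hence this space contains the graph $\{(Ka,a):a\in\CC^6\}$ of some real linear $K$ with $\|K\|\leq\eta$. Translations by its elements preserve $\gamma$-null sets, so $\gamma(\mc{U})>0$.
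\end{proof}

\begin{obs}
This is a nearest point problem. By Stechkin's theorem its unsolvable instances form a set of the first category, so category does not detect the threshold. If $A$ is defined instead by the form $5|\tau|^2-\|x\|^2-\|Qx\|^2$, then $\KK$ is an indefinite Krein space, while \eqref{eq:ex} and the theorem are unchanged.
\end{obs}

\section{Necessary and sufficient conditions for an arbitrary number of constraints}\label{nec}

Let $m$ be arbitrary, and fix bounded selfadjoint operators $A_0,\dots,A_m$ on $\HH$. For $b\in\HH^{m+1}$, let $q_b:\HH\to\RR^{m+1}$ be given by \eqref{eq:q}; the constants $\beta_i$ play no role. We say that $q_b$ is \emph{boundedly closed} if every limit of $q_b$ along a bounded sequence is a value of $q_b$. In that case every associated QCQP problem with a bounded minimizing sequence has a solution. If some $A(\mu)$ is positive and invertible, the property just means that the joint range $q_b(\HH)$ is closed.

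\begin{thm}\label{thm:criterion}
Consider the following conditions:
\begin{enumerate}[label=\roman*)]
\item the pencil $A$ is polar;
\item $q_b$ is boundedly closed for almost every $b\in\HH^{m+1}$;
\item $q_b$ is boundedly closed for some $b\in\HH^{m+1}$.
\end{enumerate}
Then i) implies ii), and ii) implies iii). If the unital $C^*$-algebra generated by $A_0,\dots,A_m$ contains no nonzero compact operator, the three conditions are equivalent.
\end{thm}

\begin{proof}
\emph{i)$\to$ii):} Apply Proposition \ref{prop:gauss} with $\Theta=\Gamma(A)$ and $B(\mu)b=b(\mu)$. Condition \eqref{eq:rightinv} holds with the coordinate embeddings as $L_j$ and with $c_j=\mu_j$. So, for almost every $b$,
\[
b(\mu)\notin R(A(\mu))\qquad\text{for all }\mu\in\Gamma(A).
\]
For such $b$, suppose that $x_n\wto x$ and $q_b(x_n)\to c\notin q_b(\HH)$. The multiplier given by Lemma \ref{lem:mult} is not in $\Gamma(A)$, so $\sigma_e(A(\mu))\subseteq(0,\infty)$. By \eqref{eq:legendre}, $x_n\to x$ in norm. Then $c=q_b(x)$, a contradiction.

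\emph{ii)$\to$iii)} is immediate.

\emph{iii)$\to$i):} Assume the condition on the algebra, and suppose that $\nu$ satisfies \eqref{eq:cap}. The norm and the essential norm agree on the algebra. Hence $A(\mu)\geq0$ for $\mu\in\Gamma(A)$, and
\[
\int\PI{G_\eps(\mu)u}{u}\,d\nu(\mu)\leq C\|u\|^2\qquad\text{for all }u\in\HH,\ \eps>0.
\]
By monotone convergence and \eqref{eq:range}, each $u$ lies in $R(A(\mu))$ for $\nu$-almost every $\mu$.

Let $b$ be arbitrary. Apply the last statement to $b_0,\dots,b_m$ and to a countable dense subset of $\HH$. We find $\mu\in\Gamma(A)$ and $x\in\HH$ such that $A(\mu)$ has dense range and $A(\mu)x=b(\mu)$. Since $A(\mu)$ is nonnegative and injective, $x$ is the only minimizer of $\mu\cdot q_b$.

Choose $v\in W_e(A)$ with $\mu\cdot v=0$, and a sequence $(e_j)$ defining it. By Lemma \ref{lem:potential}, $v\neq0$. We have $q_b(x+e_j)\to q_b(x)+v$. A point at which this value is taken would minimize $\mu\cdot q_b$, and so it would equal $x$, which is impossible. Thus $q_b$ is not boundedly closed.
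\end{proof}

By Proposition \ref{prop:six}, the closedness part of Polyak's theorem therefore holds in Hilbert spaces for up to six quadratic functions and almost all linear terms. For seven functions it can fail for all linear terms.

\begin{example}
On $L^2$ of the unit sphere of $\RR^6$, let $A_0=\Id$ and let $A_i$ be multiplication by $s_i$, $i=1,\dots,6$. For $|\theta|=1$ the vector $\mu=(1,-\theta)/\sqrt2$ belongs to $\Gamma(A)$, and $A(\mu)$ is multiplication by $2^{-3/2}|s-\theta|^2$. The uniform distribution of $\theta$ satisfies \eqref{eq:cap}. Hence $q_b(\HH)$ is not closed for any $b$.
\end{example}

The constraints can also be kept fixed, provided they are regular. This gives a positive answer to Christensen's question for regular intersections of at most five quadrics.

\begin{cor}\label{cor:nearest}
Let $\mc{Q}=\{x:q_1(x)=\dots=q_m(x)=0\}$ be nonempty, with $q_i$ as in \eqref{eq:q}. Put $A_0=\Id$ and assume that $A$ is polar, which holds if $m\leq5$. Assume also that, on each bounded subset of $\mc{Q}$, the norm $\|\sum_{i\geq1}\mu_i(A_ix-b_i)\|$ is bounded away from zero for unit vectors $\mu\in\RR^m$. Then almost every $u\in\HH$ has a nearest point in $\mc{Q}$.
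\end{cor}

\begin{proof}
Let $N$ be the union of the ranges $R(A(\mu))$ over those $\mu\in\Gamma(A)$ with $\mu_0\neq0$. It is thin, by Proposition \ref{prop:gauss} with $B(\mu)=\mu_0\Id$. Let $Z$ be the span of $b_1,\dots,b_m$, and take $u$ outside the Haar null set $N-Z$.

Apply Lemma \ref{lem:mult}, with $q_0(x)=\|x-u\|^2$, to a minimizing sequence $x_n\wto x$. The negative part of $A(\mu)$ is compact, so \eqref{eq:mult} gives $A(\mu)x_n-b(\mu)=A(\mu)(x_n-x)\to0$. By the regularity assumption, $\mu_0\neq0$. Then $u+Z$ meets $R(A(\mu))$, so $\mu\notin\Gamma(A)$. By \eqref{eq:legendre}, $x_n\to x$ in norm, and $x$ is a nearest point.
\end{proof}

\section{Application: Translation invariant problems}\label{appl}

Under the Fourier transform, bounded translation invariant quadratic forms on $\ell^2(\mathbb{Z}^d;\CC^n)$ correspond to multiplication operators on $\HH=L^2(\TT^d;\CC^n)$, where $\TT=\RR/2\pi\mathbb{Z}$. Such operators often have no eigenvalues, and then the attainment condition of \cite{GMM1} is not available. For them the dimension $d$ takes over the role of the number of constraints.

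\begin{prop}
Let each $A_i$, $i=0,\dots,m$, be a compact selfadjoint perturbation of the multiplication by a Hermitian matrix function $a_i$ of class $C^2$ on $\TT^d$.
\begin{enumerate}[label=\roman*)]
\item If $d\leq4$ then, for any $m$, the map $q_b$ is boundedly closed for almost every $b$.
\item If $d\geq5$ and the $A_i$ are the multiplications by the scalar functions $1$, $\cos s_j$ and $\sin s_j$, $j=1,\dots,d$, then $q_b(\HH)$ is not closed for any $b$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{i)} We show that $A$ is polar, so the compact terms may be dropped. If $\mu\in\Gamma(A)$, the matrices $a(\mu,s)=\sum\mu_ia_i(s)$ are nonnegative, and $a(\mu,s')v=0$ for some $s'$ and some unit vector $v$. The nonnegative $C^2$ function $\PI{a(\mu,s)v}{v}$ vanishes at $s'$. Hence the least eigenvalue of $a(\mu,s)$ is at most $C|s-s'|^2$, with $C$ independent of $\mu$.

The essential norm of a multiplication operator equals its norm. So, with $ds$ normalized, every probability measure $\nu$ on $\Gamma(A)$ satisfies
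\[
\Big\|\int G_\eps\,d\nu\Big\|_e\geq\frac1n\int\!\!\int_{\TT^d}\tr\big(a(\mu,s)^2+\eps^2\big)^{-1}ds\,d\nu(\mu)\geq\frac1n\int_{\TT^d}\frac{ds}{C^2|s|^4+\eps^2}.
\]
For $d\leq4$ the last integral tends to infinity as $\eps\to0$, and Theorem \ref{thm:criterion} applies.

\emph{ii)} For $\theta\in\TT^d$, the function $(d^2+d)^{-1/2}\sum_j\big(1-\cos(s_j-\theta_j)\big)$ is the symbol of $A(\mu)$ for a vector $\mu=\mu(\theta)\in\Gamma(A)$. It is bounded below by a fixed positive multiple of $|s-\theta|^2$. If $\nu$ is the image of $d\theta$, then
\[
\Big\|\int G_\eps\,d\nu\Big\|\leq C\int_{\TT^d}|\theta|^{-4}\,d\theta<\infty.
\]
Thus $A$ is not polar. The algebra generated by the $A_i$ contains no nonzero compact operator, and the assertion follows from Theorem \ref{thm:criterion}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev, Yu. L. Sachkov, {\it Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

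\bibitem{BL} Y. Benyamini, J. Lindenstrauss, {\it Geometric Nonlinear Functional Analysis, Vol. 1}, Amer. Math. Soc., Providence, 2000.

\bibitem{Chr} J. P. R. Christensen, {\it On sets of Haar measure zero in abelian Polish groups}, Israel J. Math. 13 (1972), 255--260.

\bibitem{CFM} M. Contino, G. Fongi, S. Muro, {\it Polyak's theorem on Hilbert spaces}, arXiv:2107.10905.

\bibitem{Dong} V. V. Dong, N. N. Tam, {\it On the solution existence of nonconvex quadratic programming problems in Hilbert spaces}, Acta Math. Vietnam. 43 (2018), 155--174.

\bibitem{Duda} J. Duda, {\it On the size of the set of points where the metric projection exists}, Israel J. Math. 140 (2004), 271--283.

\bibitem{Evans} G. C. Evans, {\it Potentials and positively infinite singularities of harmonic functions}, Monatsh. Math. Phys. 43 (1936), 419--424.

\bibitem{Federer} H. Federer, {\it Geometric Measure Theory}, Springer, New York, 1969.

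\bibitem{GMM1} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, {\it Indefinite least squares with a quadratic constraint}, arXiv:2201.02442.

\bibitem{GMM2} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, {\it Quadratic programming with one quadratic constraint in Hilbert spaces}, arXiv:2303.05204.

\bibitem{GMM3} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'{\i}nez Per\'{\i}a, {\it Krein--\v{S}mul'jan theorem revisited}, arXiv:2507.17525.

\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, {\it Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.

\bibitem{IM} Y. Imry, S.-K. Ma, {\it Random-field instability of the ordered state of continuous symmetry}, Phys. Rev. Lett. 35 (1975), 1399--1401.

\bibitem{LP} C.-K. Li, Y.-T. Poon, {\it The joint essential numerical range of operators: convexity and related results}, Studia Math. 194 (2009), 91--104.

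\bibitem{MM} J. Matou\v{s}ek, E. Matou\v{s}kov\'a, {\it A highly non-smooth norm on Hilbert space}, Israel J. Math. 112 (1999), 1--27.

\bibitem{MT} A. Megretski, S. Treil, {\it Power distribution inequalities in optimization and robustness of uncertain systems}, J. Math. Systems Estim. Control 3 (1993), 301--319.

\bibitem{Minty} G. J. Minty, {\it Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962), 341--346.

\bibitem{Polyak} B. T. Polyak, {\it Convexity of quadratic transformations and its use in control and optimization}, J. Optim. Theory Appl. 99 (1998), 553--583.

\bibitem{Stechkin} S. B. Stechkin, {\it Approximation properties of sets in normed linear spaces}, Rev. Math. Pures Appl. 8 (1963), 5--18.

\end{thebibliography}
\end{document}
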